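# A Short Proof of Acceleration for Factored Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the local convergence theorem of Zhou, Cao and Gu (2020) for accelerated factored gradient descent (AFGD). It covers their algorithm, parameters, initialization radius, projection tolerance and error bound. Besides restricted strong convexity, restricted smoothness and a minimizer of rank exactly $r$, we use two standard conditions: the gradient of the loss at the minimizer is almost positive semidefinite, and the gradient is Lipschitz at that point. The printed theorem lists neither condition, and we show that it is false if either is omitted. The proof consists of a trace identity and one induction. With a larger momentum parameter, it also reduces the iteration bound to the square root of the known bound for factored gradient descent, apart from the logarithmic factor.

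## 1 Introduction

Given a differentiable loss $\mathcal L:\mathbb R^{d\times d}\to\mathbb R$, low-rank matrix estimation asks for a solution of

$$\min_{M}\ \mathcal L(M)\quad\text{subject to } M\succeq0,\ \operatorname{rank}(M)\le r. \tag{1.1}$$

The substitution $M=UU^\top$ (Burer and Monteiro, 2003) removes both constraints and leads to

$$\min_{U\in\mathbb R^{d\times r}}\ \mathcal G(U):=\mathcal L(UU^\top). \tag{1.2}$$

Gradient descent on (1.2) is known as factored gradient descent (FGD). Its local iteration bound is linear in the condition number of $\mathcal L$ (Bhojanapalli et al., 2015). Zhou et al. (2020) obtained a square-root dependence with AFGD, a version of Nesterov's method whose iterates stay aligned with the initial point $U_0$. An analysis of AFGD has to do two things.

- It must establish strong convexity on the aligned matrices near a minimizer, although $\mathcal G$ is invariant under rotations.
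- It must keep the iterates in that region, although the method is not monotone, rotates one sequence and projects another inexactly.

Both tasks become short when the analysis is centered at $U_0$. The difference $\Delta$ of two aligned matrices makes $U_0^\top\Delta$ symmetric, and expanding a square then gives strong convexity. Moreover, the rotation step preserves every ball centered at $U_0$, so we never need to estimate how far it moves an iterate.

Our contributions are as follows.

1. We prove Theorem 4.2 of Zhou et al. (2020) from first principles, under two conditions on $\nabla\mathcal L$ (Assumption 2.3). Their unspecified small constant can be any $c\le1/2500$.
2. We show that the theorem cannot be proved exactly as printed: if either condition is dropped, there is a $2\times2$ counterexample.
3. Under the same assumptions, the proof allows a larger momentum parameter, which gives a faster rate from a larger neighborhood.

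### 1.1 Comparison with Existing Results

The algorithm and the idea of using strong convexity on the aligned set are due to Zhou et al. (2020). We use none of their lemmas. Our comments on their work refer to its main text; we have not consulted its supplement.

The closest other analysis is that of Li and Lin (2017), who use a different constraint set. They derive strong convexity from a perturbation theorem for polar factors (Li, 1995) and a lower bound on $\|UU^\top-VV^\top\|_F$ by the Procrustes distance (Tu et al., 2016). That route loses at least the square of the condition number of the optimal factor. The single line (A.3) below replaces both tools and avoids this loss. We also need no estimate sequences, restarts or Riemannian geometry.

Table 1 lists the iteration bounds. In its notation, the admissible initial distance for AFGD grows from order $\sigma_r(U^*)\tau^{-9}\kappa^{-3/2}$ to order $\sigma_r(U^*)\tau^{-2}\kappa^{-3/2}$.

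**Table 1.** Local iteration bounds, with $\tau=\|U^*\|_2/\sigma_r(U^*)$ and $\kappa=\widehat L/\mu$ (see Section 2). The first three rows are as reported by Zhou et al. (2020).

| Method | Iterations |
|---|---|
| FGD (Bhojanapalli et al., 2015) | $O(\tau^2\kappa\log(1/\epsilon))$ |
| Alternating constraints (Li and Lin, 2017) | $O(\tau^2\sqrt{dr\kappa}\log(1/\epsilon))$ |
| AFGD (Zhou et al., 2020) | $O(\tau^3\sqrt\kappa\log(1/\epsilon))$ |
| AFGD (Corollary 4.4) | $O(\tau\sqrt\kappa\log(1/\epsilon))$ |

### 1.2 Additional Related Work

The ingredients of our proof are known separately. The matrices $\Delta$ with $U_0^\top\Delta$ symmetric form the horizontal space of the quotient geometry of Journée et al. (2010), which Bellon et al. (2022) use as a local chart. The same symmetry underlies estimates of Tu et al. (2016) and the local convexity results of Luo and García Trillos (2022) and Cui and Xu (2026).

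Our potential function is the usual one for Nesterov's method (Nesterov, 2004; Bansal and Gupta, 2017). The expansion (A.2) appears in Li and Lin (2017), as does the idea of confining iterates through a potential and convex combinations. What we add is the observation that, on a ball centered at $U_0$, these ingredients suffice for all of AFGD.

Feng and Yuan (2026) prove sharp local rates for the unmodified Nesterov method on $C^2$ functions satisfying a Polyak–Łojasiewicz inequality. Their neighborhood and prefactor are not explicit, and their iteration has no rotation or projection.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\sigma_r(\cdot)$ for the $r$-th singular value. The notation $A\succeq0$ includes symmetry. A matrix is *feasible* if it satisfies the constraints of (1.1). For differentiable $f$, let

$$B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

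Fix a global minimizer $U^*$ of $\mathcal G$ and put

$$M^*=U^*U^{*\top},\qquad \mathcal G^*=\mathcal G(U^*),\qquad \sigma=\sigma_r(U^*),\qquad s=\|U^*\|_2 .$$

We assume $\sigma>0$ throughout. Otherwise the hypotheses of Zhou et al. force their parameter $\gamma$ to vanish, and the algorithm is undefined.

**Definition 2.1.** For $0<\mu\le L$, the loss is *$\mu$-restricted strongly convex and $L$-restricted smooth* if all feasible $M,N$ satisfy

$$\frac\mu2\|M-N\|^2\le B_{\mathcal L}(M,N)\le\frac L2\|M-N\|^2 .$$

We then set $\widehat L=L+\|\nabla\mathcal L(M^*)\|_2/s^2$ and $\Lambda=\widehat Ls^2$.

**Definition 2.2.** The *Procrustes distance* $D(U,V)$ is the minimum of $\|UO-V\|$ over orthogonal $O$. If $U^\top V=P\Sigma Q^\top$ is a singular value decomposition, the minimum is attained at $O=PQ^\top$, and we write $\Pi_V(U)=UPQ^\top$.

**Assumption 2.3.** The loss satisfies Definition 2.1, and

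- (i) $x^\top\nabla\mathcal L(M^*)x\ge-\mu\sigma^2/4$ for every unit vector $x$;
- (ii) $\|\nabla\mathcal L(M)-\nabla\mathcal L(M^*)\|_2\le L\|M-M^*\|$ for every feasible $M$.

Condition (i) holds whenever $\nabla\mathcal L(M^*)=0$, and whenever $M^*$ minimizes $\mathcal L$ over the whole positive semidefinite cone. Condition (ii) holds whenever "$L$-smooth" includes its usual meaning that the gradient is $L$-Lipschitz on the feasible set. Both hold in the setting of Li and Lin (2017).

## 3 The Algorithm

The matrices aligned with $U_0$ form the closed convex set

$$\Omega(U_0)=\{U\in\mathbb R^{d\times r}:U^\top U_0\succeq0\}.$$

In Definition 2.2 we have $\Pi_V(U)^\top V=Q\Sigma Q^\top\succeq0$. Hence, for every $U$,

$$\Pi_{U_0}(U)\in\Omega(U_0),\qquad \|\Pi_{U_0}(U)-U_0\|\le\|U-U_0\|,\qquad \mathcal G(\Pi_{U_0}(U))=\mathcal G(U). \tag{3.1}$$

**Algorithm 1 (AFGD; Zhou et al., 2020).** Given $\eta,\gamma>0$, set $\alpha=\sqrt{\eta\gamma}$ and $X_0=V_0=U_0$. For $k=0,1,\dots$, compute

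$$\begin{aligned}
Y_k&=(X_k+\alpha V_k)/(1+\alpha),\\
V'_{k+1}&=(1-\alpha)V_k+\alpha Y_k-(\alpha/\gamma)\nabla\mathcal G(Y_k),\\
V_{k+1}&=\text{an approximate projection of }V'_{k+1}\text{ onto }\Omega(U_0),\\
X_{k+1}&=\Pi_{U_0}\big(Y_k-\eta\nabla\mathcal G(Y_k)\big).
\end{aligned}$$

Zhou et al. compute $V_{k+1}$ with a subroutine called ACCPROJ. In their theorem, as in ours, only the accuracy of its output matters.

The next proposition contains the geometry that we need.

**Proposition 3.1.** Let Assumption 2.3 hold, let $0<\rho\le\mu\sigma^2/(50Ls)$, and suppose $D(U_0,U^*)\le\rho$. Define the convex set

$$\mathcal C=\{U\in\Omega(U_0):\|U-U_0\|\le\rho\}.$$

Then every $Y\in\mathcal C$ satisfies:

- (a) $B_{\mathcal G}(U,Y)\ge\frac12\mu\sigma^2\|U-Y\|^2$ for all $U\in\mathcal C$;
- (b) $B_{\mathcal G}(U,Y)\le6\Lambda\|U-Y\|^2$ for all $U$ with $\|U-Y\|_2\le s$;
- (c) $\mathcal G(Y-\eta\nabla\mathcal G(Y))\le\mathcal G(Y)-\frac\eta2\|\nabla\mathcal G(Y)\|^2$ for $0<\eta\le1/(12\Lambda)$.

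## 4 Main Theory

### 4.1 Iteration complexity of AFGD

**Definition 4.1.** The projections are *$\epsilon_S$-approximate* if, for every $k$, the matrix $V_{k+1}$ lies in $\Omega(U_0)$ and is within Frobenius distance $\epsilon_S$ of the exact projection of $V'_{k+1}$ onto $\Omega(U_0)$.

Write $\Lambda_0=L\|U_0\|_2^2+\|\nabla\mathcal L(U_0U_0^\top)\|_2$. The following is the theorem of Zhou et al., with conditions (i) and (ii) supplied.

**Theorem 4.2.** Let Assumption 2.3 hold and let $0<c\le1/2500$. Set

$$\gamma=\frac{c\mu\sigma_r^6(U_0)}{\|U_0\|_2^4},\qquad \eta=\frac c{\Lambda_0},\qquad C_{\rm ini}=\frac{c^2\sigma^{10}\mu^{3/2}}{s^9\widehat L^{3/2}} .$$

Suppose that $D(U_0,U^*)\le C_{\rm ini}$, that $0\le\epsilon\le\widehat Ls^2C_{\rm ini}^2$, and that the projections are $\epsilon_S$-approximate with

$$\epsilon_S=\min\Big\{\frac{\alpha\epsilon}{4\sqrt c\,\gamma\sigma},\ \frac{\sqrt c\,\sigma}2\Big\}.$$

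Then for every $k\ge0$,

$$\mathcal G(X_k)-\mathcal G^*\le(1-\sqrt{\eta\gamma})^k\Big[\mathcal G(U_0)-\mathcal G^*+\frac\gamma2D^2(U_0,U^*)\Big]+\frac\epsilon2 . \tag{4.1}$$

The particular exponents play no role in the argument, so we prove (4.1) for a range of parameters.

**Theorem 4.3.** Let Assumption 2.3 hold, and let

$$0<\rho\le\frac{\mu\sigma^2}{50Ls},\qquad 0<\eta\le\frac1{12\Lambda},\qquad 0<\gamma\le\mu\sigma^2,\qquad R=\frac\rho8\sqrt{\frac\gamma\Lambda}.$$

Suppose that $D(U_0,U^*)\le R$, that $0\le\epsilon\le\Lambda R^2$, and that the projections are $\epsilon_S$-approximate with $\gamma\epsilon_S(\rho+\epsilon_S)\le\alpha\epsilon$. Then (4.1) holds for every $k\ge0$.

Taking $\gamma$ near its upper limit gives the last row of Table 1.

**Corollary 4.4.** Let Assumption 2.3 hold, and set

$$\gamma=\frac{\mu\sigma_r^2(U_0)}2,\qquad \eta=\frac1{24\Lambda_0},\qquad R_1=\frac{\sigma^3\mu^{3/2}}{800s^2\widehat L^{3/2}}.$$

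Suppose that $D(U_0,U^*)\le R_1$, that $0<\epsilon\le\Lambda R_1^2$, and that the projections are $\epsilon_S$-approximate with $\epsilon_S\le\min\{\alpha\epsilon/(\gamma\sigma),\sigma/2\}$. Let $\mathcal E_0$ be the bracket in (4.1). Then $\mathcal G(X_k)-\mathcal G^*\le\epsilon$ whenever

$$k\ge14\,\frac s\sigma\sqrt{\frac{\widehat L}\mu}\,\log\frac{2\mathcal E_0}\epsilon .$$

### 4.2 The two conditions cannot be omitted

**Proposition 4.5.** For every $c\in(0,1]$, the statement of Theorem 4.2 is false if either (i) or (ii) is removed from Assumption 2.3. This is so even for $d=2$, $r=1$, an infinitely differentiable loss, a unique minimizer $M^*$ and exact projections.

Definition 2.1 alone therefore does not imply (4.1). It allows nonoptimal stationary points of $\mathcal G$ arbitrarily close to $U^*$, with $\mu$ and $L$ fixed. The examples are given in Appendix B, and the convergence proof in Appendix A does not depend on them.

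## 5 Conclusions and Future Work

Under Assumption 2.3, the local analysis of AFGD reduces to the usual analysis of Nesterov's method on the aligned matrices near $U_0$. On that set, the strong convexity constant is of order $\mu\sigma^2$ and the smoothness constant is of order $\widehat Ls^2$. The initial radius still scales as $\kappa^{-3/2}$, and we do not know whether this dependence is necessary.

## Appendix A: Proof of the Main Theory

Replacing $U^*$ by $\Pi_{U_0}(U^*)$ changes none of the statements. We may therefore assume that $U^*\in\Omega(U_0)$ and $\|U_0-U^*\|=D(U_0,U^*)$.

### A.1 Proof of Proposition 3.1

Since $\rho\le\sigma/50$, each of the $r$ singular values of $U_0$ is within $2\%$ of the corresponding singular value of $U^*$. For $Y\in\mathcal C$ we have $\|Y-U^*\|\le2\rho$. Thus $\|Y\|_2\le1.04s$ and $\|YY^\top-M^*\|\le(\|Y\|_2+s)\,2\rho\le5s\rho$. Condition (ii) gives

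$$\|\nabla\mathcal L(YY^\top)-\nabla\mathcal L(M^*)\|_2\le\frac{\mu\sigma^2}{10},\qquad\text{and hence}\qquad\|\nabla\mathcal L(YY^\top)\|_2\le\Lambda. \tag{A.1}$$

Put $\Delta=U-Y$. Then

$$UU^\top-YY^\top=U\Delta^\top+\Delta Y^\top=Y\Delta^\top+\Delta Y^\top+\Delta\Delta^\top .$$

The chain rule gives $\langle\nabla\mathcal G(Y),\Delta\rangle=\langle\nabla\mathcal L(YY^\top),Y\Delta^\top+\Delta Y^\top\rangle$, so

$$B_{\mathcal G}(U,Y)=B_{\mathcal L}(UU^\top,YY^\top)+\langle\nabla\mathcal L(YY^\top),\Delta\Delta^\top\rangle. \tag{A.2}$$

(a) As $U,Y\in\Omega(U_0)$, the matrix $U_0^\top\Delta$ is symmetric, and its square has nonnegative trace. Therefore

$$\|U_0\Delta^\top+\Delta U_0^\top\|^2=2\|U_0\Delta^\top\|^2+2\operatorname{tr}\big[(U_0^\top\Delta)^2\big]\ge2\sigma_r^2(U_0)\|\Delta\|^2. \tag{A.3}$$

Both $U$ and $Y$ are within $\rho$ of $U_0$, so

$$\|U\Delta^\top+\Delta Y^\top\|\ge(0.98\sqrt2\,\sigma-2\rho)\|\Delta\|\ge\tfrac43\sigma\|\Delta\|.$$

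In (A.2), bound the first term by Definition 2.1 and the second by (i) and (A.1):

$$B_{\mathcal G}(U,Y)\ge\big(\tfrac89-\tfrac14-\tfrac1{10}\big)\mu\sigma^2\|\Delta\|^2\ge\tfrac12\mu\sigma^2\|\Delta\|^2 .$$

(b) Here $\|U\Delta^\top+\Delta Y^\top\|\le3.08s\|\Delta\|$. The two terms in (A.2) are thus at most $5Ls^2\|\Delta\|^2$ and $\Lambda\|\Delta\|^2$.

(c) By the chain rule and (A.1), $\|\eta\nabla\mathcal G(Y)\|_2\le2\eta\Lambda\|Y\|_2\le s$. Apply (b) and use $6\Lambda\eta^2\le\eta/2$. ∎

### A.2 Proof of Theorem 4.3

Since $\gamma\le\Lambda$, we have $\alpha<1$ and $R\le\rho/8$. So Proposition 3.1 applies and $U^*\in\mathcal C$. Define

$$\mathcal E(X,V)=\mathcal G(X)-\mathcal G^*+\frac\gamma2\|V-U^*\|^2,\qquad \mathcal E_k=\mathcal E(X_k,V_k).$$

Because $\nabla\mathcal G(U^*)=0$, Proposition 3.1(b) gives $\mathcal G(U_0)-\mathcal G^*\le6\Lambda R^2$. Hence $\mathcal E_0+\epsilon/2\le7\Lambda R^2\le\gamma\rho^2/8$. As $\mathcal G\ge\mathcal G^*$ everywhere, all $X,V$ satisfy

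$$\mathcal E(X,V)\le\mathcal E_0+\frac\epsilon2\quad\Longrightarrow\quad\|V-U^*\|\le\frac\rho2\quad\Longrightarrow\quad\|V-U_0\|\le\rho. \tag{A.4}$$

We prove by induction that

$$X_k,V_k\in\mathcal C\qquad\text{and}\qquad\mathcal E_k\le(1-\alpha)^k\mathcal E_0+\frac\epsilon2, \tag{A.5}$$

which implies (4.1). The case $k=0$ is immediate.

Assume (A.5) for $k$. Then $Y_k\in\mathcal C$ by convexity. Put $g=\nabla\mathcal G(Y_k)$ and $Z=(1-\alpha)V_k+\alpha Y_k$, so that $V'_{k+1}=Z-(\alpha/\gamma)g$. The definition of $Y_k$ and the relation $\alpha^2=\eta\gamma$ give

$$Y_k=(1-\alpha)X_k+\alpha Z,\qquad Y_k-\eta g=(1-\alpha)X_k+\alpha V'_{k+1}. \tag{A.6}$$

*The potential contracts.* Expand the square, then use convexity of $\|\cdot\|^2$ and the first identity in (A.6):

$$\begin{aligned}
\frac\gamma2\|V'_{k+1}-U^*\|^2
&=\frac\gamma2\|Z-U^*\|^2+\alpha\langle g,U^*-Z\rangle+\frac\eta2\|g\|^2\\
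&\le(1-\alpha)\Big[\frac\gamma2\|V_k-U^*\|^2+\langle g,X_k-Y_k\rangle\Big]\\
&\quad+\alpha\Big[\frac\gamma2\|Y_k-U^*\|^2+\langle g,U^*-Y_k\rangle\Big]+\frac\eta2\|g\|^2 .
\end{aligned}$$

By Proposition 3.1(a), $\langle g,X_k-Y_k\rangle\le\mathcal G(X_k)-\mathcal G(Y_k)$, and the second bracket is at most $\mathcal G^*-\mathcal G(Y_k)$. By Proposition 3.1(c) and (3.1), the last term is at most $\mathcal G(Y_k)-\mathcal G(X_{k+1})$. The terms $\mathcal G(Y_k)$ cancel, leaving

$$\mathcal E(X_{k+1},V'_{k+1})\le(1-\alpha)\mathcal E_k .$$

In particular, (A.4) applies to $V'_{k+1}$.

*The projection error is absorbed.* Exact projection onto $\Omega(U_0)$ is nonexpansive and fixes $U^*$. Thus $\|V_{k+1}-U^*\|\le\|V'_{k+1}-U^*\|+\epsilon_S$. Since $\|V'_{k+1}-U^*\|\le\rho/2$,

$$\mathcal E_{k+1}\le(1-\alpha)\mathcal E_k+\frac\gamma2\epsilon_S(\rho+\epsilon_S)\le(1-\alpha)\mathcal E_k+\frac{\alpha\epsilon}2\le(1-\alpha)^{k+1}\mathcal E_0+\frac\epsilon2 .$$

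*The iterates stay in $\mathcal C$.* Now (A.4) applies to $V_{k+1}\in\Omega(U_0)$, so $V_{k+1}\in\mathcal C$. By (A.6), $Y_k-\eta g$ is a convex combination of two points within $\rho$ of $U_0$. Then (3.1) gives $X_{k+1}\in\mathcal C$, which completes the induction. ∎

### A.3 Proof of Theorem 4.2

We check the hypotheses of Theorem 4.3 with $\rho=\sqrt c\,\mu\sigma^2/(Ls)$. Since $C_{\rm ini}\le\rho\le\mu\sigma^2/(50Ls)$, the $2\%$ bound on singular values holds, and so does (A.1) at $Y=U_0$. They give

$$\frac\Lambda2\le\Lambda_0\le2\Lambda,\qquad \frac{c\mu\sigma^6}{2s^4}\le\gamma\le\frac{2c\mu\sigma^6}{s^4}.$$

Hence $\eta\le1/(12\Lambda)$, $\gamma\le\mu\sigma^2$, and

$$R\ge\frac{c\,\sigma^5\mu^{3/2}}{12s^4\widehat L^{3/2}}\ge C_{\rm ini}.$$

This gives $D(U_0,U^*)\le R$ and $\epsilon\le\Lambda R^2$. Finally, $\rho+\epsilon_S\le\frac32\sqrt c\,\sigma$, so $\gamma\epsilon_S(\rho+\epsilon_S)\le\frac38\alpha\epsilon$. ∎

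### A.4 Proof of Corollary 4.4

Take $\rho=\mu\sigma^2/(50Ls)\ge R_1$. As in Section A.3, $1/(48\Lambda)\le\eta\le1/(12\Lambda)$ and $\mu\sigma^2/4\le\gamma\le\mu\sigma^2$. Therefore $R\ge R_1$ and $\alpha\ge\frac{\sigma}{14s}\sqrt{\mu/\widehat L}$. Also $\rho+\epsilon_S\le\sigma$, so Theorem 4.3 applies. The claim follows from $(1-\alpha)^k\le e^{-\alpha k}$. ∎

## Appendix B: Proof of Proposition 4.5

We define the losses on symmetric $2\times2$ matrices and extend them through $M\mapsto(M+M^\top)/2$. For small $\theta>0$, put

$$U^*=e_1,\qquad U_0=(\cos\theta,\sin\theta)^\top,\qquad M_0=U_0U_0^\top,\qquad\delta=\|M_0-M^*\|.$$

Let $\mathcal B$ be the closed ball of radius $\delta/2$ about $M_0$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Set

$$b(M)=\chi\Big(\frac{M-M_0}\delta\Big)\big(4\delta^2-\|M-M^*\|^2\big).$$

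Then $b\ge0$, and $b$ vanishes outside $\mathcal B$. By scaling, its Hessian has operator norm at most $1/a$ for some $a\in(0,1]$ independent of $\theta$.

Let $\psi$ be any smooth function with values in $[0,1]$ that equals $1$ on $\mathcal B$, and define

$$\mathcal L(M)=\tfrac12(\operatorname{tr}M-1)^2-\psi(M)\det M+a\big(\|M-M^*\|^2+b(M)\big).$$

*Definition 2.1 holds with $\mu=2a$ and $L=4$.* Let $M=xx^\top$, $N=yy^\top$ and $H=M-N$. Then $\det H=-(\det[x\ y])^2\le0$, so

$$\|H\|^2=(\operatorname{tr}H)^2+2|\det H|.$$

Expanding $\det(N+H)=0$ and using $\det N=0$ gives $\langle\nabla\det(N),H\rangle=|\det H|$. Consequently,

$$B_{\mathcal L}(M,N)=\tfrac12(\operatorname{tr}H)^2+\psi(N)|\det H|+a\|H\|^2+aB_b(M,N).$$

Since $|aB_b(M,N)|\le\frac12\|H\|^2$, this is at most $2\|H\|^2$. If $N\in\mathcal B$, the first two terms sum to $\frac12\|H\|^2$. If $N\notin\mathcal B$, then $B_b(M,N)=b(M)\ge0$. In both cases $B_{\mathcal L}(M,N)\ge a\|H\|^2$.

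*Either condition can be retained.* We have $\nabla\mathcal L(M^*)=-\psi(M^*)e_2e_2^\top$. Choosing $\psi(M^*)=0$ gives (i). Choosing $\psi\equiv1$ makes the Hessian of the first two terms of $\mathcal L$ the identity. The full Hessian then has norm at most $4$, which gives (ii). In both cases $\widehat L\le5$ and $\sigma=s=1$, so $C_{\rm ini}\ge c^2(2a/5)^{3/2}$. Thus $D(U_0,U^*)\le C_{\rm ini}$ once $\theta$ is small enough.

*AFGD does not move.* The determinant vanishes on feasible matrices, so

$$\mathcal G(U)=\tfrac12(\|U\|^2-1)^2+a\big(\|UU^\top-M^*\|^2+b(UU^\top)\big).$$

Its minimum is $0$, attained only when $UU^\top=M^*$. Near $U_0$, the second summand is the constant $4a\delta^2$. Hence $\nabla\mathcal G(U_0)=0$ and $\mathcal G(U_0)=4a\delta^2>0$.

With exact projections, every iterate therefore equals $U_0$. Since $0<\eta\gamma\le c^2\mu/L<1$, inequality (4.1) fails for every admissible $\epsilon<8a\delta^2$ and all large $k$. ∎
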